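\documentclass{amsart}
\usepackage{amssymb}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gr}{\mathrm{G}}
\newcommand{\pas}{\mathrm{Pos}(m)}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sig}{\Sigma}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\title{Grassmannian Limits of Random Joins and Meets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Starting from a law on the projective space $\pr^{m-1}$, we join $m-1$
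independent points into a hyperplane, intersect $m-1$ independent hyperplanes
into a point, and repeat. We prove a central limit theorem for this procedure.
In the complex case, for all $m\ge3$, every non-singular law with a logarithmic
moment converges in total variation to a Grassmannian (angular Gaussian)
distribution, at the optimal rate $(2/m)^{2k}$ after $k$ rounds. The proof
combines geodesics in the space of K\"ahler potentials with a random walk on
perspectivities. It also yields a sharp logarithmic analogue of Petty's
inequality for the volume of projection bodies.

In the real case we prove convergence only near the Grassmannian family, at the
optimal rate $(3/(m+1))^{2k}$.
\end{abstract}
\maketitle

\section{Introduction}
The basic model for data in the Grassmann manifold $\Gr(m,r)$ of
$r$-dimensional subspaces of $\R^m$ or $\C^m$ is the law $\G_\sig$ of the span
of $r$ independent normal vectors with covariance $\sig$. It is called the
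angular Gaussian distribution when $r=1$ (see \cite{tyler}), and the matrix
angular Gaussian or \emph{Grassmannian distribution} in general (see
\cite{chikuse}, \cite{amr}). Auderset, Mazza and Ruh \cite{amr} determined when
$\sig$ has a unique maximum likelihood estimate. Later work treats asymptotic
normality \cite{cm}, existence thresholds for star quivers \cite{fm} and, for
$r=1$, optimal error bounds \cite{lr}.

These papers do not explain why a random subspace should follow such a law. For
the normal law, the explanation is that it is reproduced by sums and attracts
other laws under repeated summation. The natural operations on subspaces are
the join and the meet. It is pointed out in \cite{amr} that the join of
independent points of law $\G_\sig$ has law $\G_\sig$, and by duality the same
is true for the meet of independent hyperplanes. We therefore ask:
\emph{are the Grassmannian distributions the only laws reproduced by joins and
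meets, and do repeated joins and meets drive other laws to them?}

We have not found this question in the literature. The characterization of the
Cauchy type by Knight and Meyer \cite{km} rests on projective invariance and
involves no limit. The closest results belong to convex geometry. If the normal
to $m-1$ real random vectors is weighted by the volume they span, one obtains
the projection body operator on zonoids (see \cite{schneider}). Its iterates,
and those of the intersection body operator, converge when started near the
ball (\cite{sz}, \cite{fnrz}). The fixed points of the latter operator were
found in \cite{msy}, and the preprint \cite{openai} announces Petty's conjecture
on the volume of projection bodies in dimension at least four. These results
concern other operators, and do not give convergence from general initial data.

We will answer both questions affirmatively in the complex case, in every
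dimension, for all laws that have a logarithmic moment and a nonzero absolutely
continuous part. The last assumption cannot be dropped. In the real case our
answer is only local.

Several ideas are borrowed. The local argument follows the pattern of
\cite{fnrz}. Our decreasing functional imitates Schneider's class reduction for
Petty's problem (see \cite[Section 10.9]{schneider}). Uniqueness through
convexity along K\"ahler geodesics is the method of \cite{berndtsson}, and
compactness modulo automorphisms is used for the Ricci iteration in \cite{dr}.
Unlike that iteration, ours has singular fixed points. To keep away from them
we use Kesten's link \cite{kesten} between operator norms and return
probabilities.

Section 2 defines the iteration. Section 3 states the limit theorem,
Theorem~\ref{main}, and gives two examples. Section 4 proves local convergence
over both fields. Section 5 establishes the sharp inequality of
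Theorem~\ref{energy}, deduces that the iterates cannot degenerate, and
identifies the absolutely continuous fixed points. Section 6 excludes singular
limits and proves Theorem~\ref{main}. Section 7 says what remains open in the
real case.

\section{The join and meet model}
\subsection{Grassmannian distributions and estimates}
Let $\F=\R$ or $\C$, $i_\F=\dim_\R\F$, $m\ge3$ and
\[ n=m-1 . \]
Points of $\pr=\Gr(m,1)$ are represented by unit vectors unless otherwise
stated. A \emph{law} is a Borel probability measure on $\pr$, and $A\mu$ is the
image of $\mu$ under an invertible matrix $A$. We write $\|\cdot\|$ for the
total variation norm. Constants $C$ depend only on $m$ in Sections 4 and 5.

Let $\pas$ be the space of positive definite self-adjoint matrices of
determinant $1$ and $\sigma=\G_I$ the uniform law. Functions $f$ are identified
with measures $f\sigma$. The law $\G_\sig=\sig^{1/2}\sigma$ on $\pr$ has density
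$(x^*\sig^{-1}x)^{-i_\F m/2}$.

Call a law \emph{proper} if it gives no mass to any hyperplane. By
\cite[Theorems 1 and 2, Proposition 1]{amr}, for proper $\mu$ the function
\[ \ell_\mu(\sig)=\frac12\int\log(x^*\sig^{-1}x)\,d\mu(x) \]
is geodesically convex on $\pas$ and has a unique minimizer $\sig(\mu)$, the
\emph{Grassmannian estimate} (GE). It is equivariant, and $\sig(\mu)=I$ if and
only if $\int xx^*d\mu=I/m$. Weak convergence of $\mu$ implies locally uniform
convergence of the convex functions $\ell_\mu$, so the GE is weakly continuous
on proper laws. We standardize $\mu$ by setting
\[ \mu^\sharp=\sig(\mu)^{-1/2}\mu . \]

\subsection{Random joins and meets}
We use the bilinear pairing $x\cdot\xi=\sum x_i\xi_i$ to identify a point $\xi$
with the hyperplane $\xi^\circ=\{x\mid x\cdot\xi=0\}$. The cross product is
defined by
\[ [x_1,\ldots,x_n]\cdot y=\det(x_1,\ldots,x_n,y). \]
It represents both the join of $n$ points and the meet of $n$ hyperplanes.

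For proper laws $\mu_1,\ldots,\mu_n$, let $\Pi(\mu_1,\ldots,\mu_n)$ be the law
in $\pr$ of $[x_1,\ldots,x_n]$, where the $x_i$ are independent with laws
$\mu_i$. Since $\det(x_1,\ldots,x_n,y)\neq0$ almost surely for each $y\ne0$,
this law is well defined and proper. The map $\Pi$ is weakly continuous on
proper laws. It extends multilinearly to their linear combinations, with
$\|\Pi(\eta_1,\ldots,\eta_n)\|\le\prod\|\eta_i\|$.

Put $\Pi\mu=\Pi(\mu,\ldots,\mu)$. Then \emph{$\Pi^2\mu$ is the law of the meet
of $n$ independent hyperplanes, each of which is the join of $n$ independent
points of law $\mu$.} We call $\mu$ \emph{stable} if $\Pi^2\mu=\mu$. From
$\Pi(A\mu)=(A^\top)^{-1}\Pi\mu$ we get $\Pi\sigma=\sigma$ and
\[ \Pi^2(A\mu)=A\,\Pi^2\mu , \]
so every $\G_\sig$ is stable. (For $m=2$, $\Pi^2$ would be the identity.)

Our moment condition is the following. We say that $\mu$ has \emph{finite
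energy} if independent points $x_1,\ldots,x_m$ of law $\mu$ satisfy
\[ \Ex\log|\det(x_1,\ldots,x_m)|>-\infty . \]
Such a law is proper, and every law with a bounded density has finite energy.

\section{Existence of the Grassmannian limit}
\begin{theorem}\label{main}
Let $\F=\C$, and let $\mu$ be a law of finite energy which is not singular with
respect to $\sigma$. There are $\sig_\infty\in\pas$ and $C_\mu<\infty$ such that
\[ \|\Pi^{2k}\mu-\G_{\sig_\infty}\|\le C_\mu\Bigl(\frac2m\Bigr)^{2k}
\qquad(k\ge0). \]
The number $2/m$ cannot be decreased, even for smooth positive densities.
\end{theorem}

The parameter $\sig_\infty$ is the limit of the GEs of the iterates. The
following consequences are immediate.

\begin{corollary}
Let $\F=\C$ and let $\mu$ have finite energy.
\begin{enumerate}
\item If $\mu$ is not singular, then $\Pi^{2k}\mu=\mu$ for some $k\ge1$ if and
only if $\mu$ is a Grassmannian distribution.
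\item The laws $\Pi^{2k}\mu$ converge in total variation to a Grassmannian
distribution if and only if one of them is not singular. In that case, for every
$0<r<m$, the law of the join of $r$ independent points of law $\Pi^{2k}\mu$
converges at the same rate to $\G_{\sig_\infty}$ on $\Gr(m,r)$.
\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{main} occupies the next three sections. Two examples
show what it has to overcome.

\begin{example}\label{realform}
View the uniform law $\sigma_\R$ on real projective space as a law on complex
projective space. It is stable and singular. The integral
$\int\log|x\cdot\xi|\,d\sigma_\R(x)$ is bounded over complex unit vectors $\xi$,
so $\sigma_\R$ and its mixtures with $\sigma$ have finite energy. Thus
\emph{the non-singularity assumption cannot be removed}. Yet
$(1-\eps)\sigma_\R+\eps\sigma$ has a complex Grassmannian limit for every
$0<\eps\le1$.
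\end{example}

\begin{example}
Let $\F=\R$, $m=3$, and let $\mu$ be a proper rotation invariant law in an
affine plane. Take independent points $z_1,z_2$ at distances $R_1\le R_2$ from
the origin. Given $z_1$ and $R_2$, the line $z_1z_2$ has a uniform direction,
because the angle between two chords of a circle is half the sum of the arcs
they cut off. Its distance from the origin is therefore $R_1S$, where $S$ is the
absolute sine of a uniform angle. Duality inverts distances, so $\Pi^2$ acts on
the law of the distance $R$ by
\[ R'=\frac{\max\{S_1\min(R_1,R_2),\ S_2\min(R_3,R_4)\}}{S_3}, \]
with all variables independent. \emph{The iteration is here a minimax recursion
with multiplicative noise.} The law $\sigma$ gives the solution
$\Pr(R>t)=(1+t^2)^{-1/2}$.
\end{example}

\section{Linearized equation}
In this section $\F=\R$ or $\C$. Write $\sigma_M$ for the uniform law on a
projective subspace $M$. The Radon transform
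$\Rad f(\xi)=\int f\,d\sigma_{\xi^\circ}$ extends to measures, and
$\Rad\eta=\Pi(\eta,\sigma,\ldots,\sigma)$. With $\Lin=n^2\Rad^2$,
multilinearity gives
\begin{equation}\label{expand}
\Pi^{2j}(\sigma+\eta)=\sigma+\Lin^j\eta+O_j(\|\eta\|^2)
\end{equation}
whenever $\sigma+\eta$ is a proper law.

Let $\Ha_0,\Ha_1,\ldots$ be the eigenspaces of the Laplacian of $\pr$, and $P_l$
the projector onto $\Ha_l$. The space $\Ha_1$ consists of the functions $x^*Sx$
with $S$ self-adjoint of trace zero. By the Funk--Hecke formula (see
\cite{grinberg}), $\Rad^2$ acts on $\Ha_l$ as multiplication by $r_l^2$, where
\[ r_l=\prod_{i=0}^{l-1}\frac{i_\F+2i}{i_\F n+2i}. \]
Hence $\Lin$ is the identity on $\Ha_1$, and its eigenvalue on $\Ha_2$ is
\[ \theta=\Bigl(\frac3{m+1}\Bigr)^2\quad(\F=\R),\qquad
\theta=\Bigl(\frac2m\Bigr)^2\quad(\F=\C). \]
The $r_l$ decrease like a negative power of $l$, while
$\|P_l\eta\|\le\dim\Ha_l\,\|\eta\|$ and $\dim\Ha_l$ grows polynomially. So
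$\sum_{l\ge2}(r_l/r_2)^{2k}\dim\Ha_l$ is bounded for large $k$, and every signed
measure $\eta$ of total mass zero satisfies
\begin{equation}\label{gap}
\|\Lin^k\eta-P_1\eta\|\le C\theta^k\|\eta\|\qquad(k\ge0).
\end{equation}

\begin{theorem}\label{local}
There is $\eps_0>0$ such that every proper real or complex law $\mu$ with
$\eps=\|\mu-\sigma\|\le\eps_0$ satisfies
$\|\Pi^{2k}\mu-\G_{\sig_\infty}\|\le C\eps\theta^k$ for some
$\sig_\infty\in\pas$ and all $k$. If $\mu-\sigma\in\Ha_2$, this distance is at
least $\eps\theta^k/C$.
\end{theorem}
\begin{proof}
For small $\|\eta\|$, the Hessian of $\ell_{\sigma+\eta}$ is uniformly positive
near $I$, and its gradient at $I$ is $O(\|P_1\eta\|)$. Therefore
\begin{equation}\label{ge}
\sig(\sigma+\eta)=I+O(\|P_1\eta\|).
\end{equation}
Put $\mu_k=\Pi^{2k}\mu$ and $e_k=\|\mu_k^\sharp-\sigma\|$, so that
$e_0=O(\eps)$. The likelihood equation says that $P_1(\mu_k^\sharp-\sigma)=0$.
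If $e_k$ is small in terms of $j$, then \eqref{expand}--\eqref{ge} and
equivariance give
\[ e_{k+j}\le C\theta^je_k+O_j(e_k^2),\qquad
\operatorname{dist}(\sig(\mu_k),\sig(\mu_{k+j}))=O_j(e_k^2), \]
for the invariant distance on $\pas$. Fix $\tau$ with $\tau^2<\theta<\tau$, and
$j$ with $C\theta^j\le\tau^j/2$. For $\eps_0$ small, induction yields
$e_k=O(\eps\tau^k)$. Hence $\sig(\mu_k)$ is within $O(\eps^2\tau^{2k})$ of a
limit $\sig_\infty$.

Now $\eta_k=\sig_\infty^{-1/2}\mu_k-\sigma$ has norm $O(\eps\tau^k)$, so
$\eta_{k+1}=\Lin\eta_k+O(\eps^2\tau^{2k})$. Summing from $k$ to infinity gives
$P_1\eta_k=O(\eps^2\tau^{2k})$. Summing from $0$ to $k$ and using \eqref{gap}
gives
\[ \eta_k-P_1\eta_k=O(\eps\theta^k),\qquad
\theta^{-k}P_2\eta_k=P_2\eta_0+O(\eps^2). \]
This proves the upper bound. If $\mu-\sigma\in\Ha_2$, then $\sig(\mu)=I$,
$\sig_\infty=I+O(\eps^2)$ and $P_2\eta_0=\mu-\sigma+O(\eps^2)$, which proves the
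lower bound.
\end{proof}

\section{The energy bound}
In Sections 5 and 6, $\F=\C$. Put
\[ v_p(\mu)=\int\log|x_1\wedge\cdots\wedge x_p|\;
d(\mu^{\otimes p}-\sigma^{\otimes p}),\qquad v=v_m . \]
These functions are weakly upper semicontinuous, and finite when $\mu$ has
finite energy. For $\det A=1$ we have
$v(A\mu)=v(\mu)-m\ell_\mu((A^*A)^{-1})$. Thus
\[ \Delta(\mu):=-v(\mu^\sharp)=\min_A\{-v(A\mu)\}, \]
and $\Delta$ is lower semicontinuous on proper laws. For $\mu$ of finite energy,
set
\[ \delta(\mu)=\frac1m\,v(\Pi\mu)+v_n(\mu)-\frac nm\,v(\mu). \]
If $x_i,x_{ij}$ are independent with law $\mu$ and the vectors
$\xi_i=[x_{i1},\ldots,x_{in}]$ are not normalized, then
\[ m\delta(\mu)=\Ex\log|\det(\xi_1,\ldots,\xi_m)|
-n\,\Ex\log|\det(x_1,\ldots,x_m)|-c_m, \]
where the constant $c_m$ makes $\delta(\sigma)=0$. This expression is unchanged
when the representatives of the points are rescaled, and it shows that
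$\delta(A\mu)=\delta(\mu)$. Over $\R$, the same difference with $\log\Ex$ in
place of $\Ex\log$ is, up to a constant, the logarithm of Petty's ratio for a
zonoid.

\begin{theorem}\label{energy}
If $\mu$ has finite energy, so has $\Pi\mu$, and
\[ 0\le\delta(\Pi\mu)\le\delta(\mu). \]
We have $\delta(\mu)=0$ if and only if $\mu$ is a Grassmannian distribution.
Moreover, for $k\ge k_0(m)$,
\begin{equation}\label{bound}
\Delta(\Pi^{2k}\mu)\le C\theta^k(1+|v(\mu)|)+C\delta(\mu).
\end{equation}
\end{theorem}

\subsection{K\"ahler potentials}
The proof uses pluripotential theory, for which we refer to \cite{gz}. Let
$\omega=dd^c\log|\xi|$ be the Fubini--Study form, normalized by
$\omega^n=\sigma$. By a \emph{potential} we mean a continuous function $\phi$ on
$\pr$ with $\omega_\phi=\omega+dd^c\phi\ge0$. Each potential is a uniform limit
of smooth ones with $\omega_\phi>0$. We need four known facts.

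\smallskip\noindent\textbf{(F1)} Wedge products of the $\omega_\phi$, on $\pr$
or on a projective subspace, are well defined and weakly continuous under
uniform convergence. In top degree they are probability measures. The
Monge--Amp\`ere energy is determined by $\E(0)=0$ and
\begin{equation}\label{E}
\E(\phi)-\E(\psi)=\frac1m\sum_{j=0}^n\int(\phi-\psi)\,
\omega_\phi^j\wedge\omega_\psi^{n-j}.
\end{equation}

\smallskip\noindent\textbf{(F2)} The quantity
$B(\phi,\psi)=\E(\phi)-\E(\psi)+\int(\psi-\phi)\,\omega_\phi^n$ is nonnegative.
If $\int\phi\,d\sigma=\int\psi\,d\sigma=0$ and $a=2^{1-n}$, then
\[ \|\phi-\psi\|_{L^2}^2\le C\,B(\phi,\psi)^a
\bigl(B(\phi,\psi)-\E(\phi)\bigr)^{1-a}. \]
This is \cite[(1.5), Theorem 1.8 and Lemma 1.9]{bbegz} combined with the
Poincar\'e inequality.

\smallskip\noindent\textbf{(F3)} A \emph{subgeodesic} is a continuous family of
potentials $(\phi_t)_{0\le t\le1}$ such that
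$\Phi(\tau,\xi)=\phi_{\operatorname{Re}\tau}(\xi)$ satisfies
$\omega_\Phi=\omega+dd^c\Phi\ge0$ in the variables $(\tau,\xi)$ jointly. Along
it, $\phi_t(\xi)$ and $\E(\phi_t)$ are convex in $t$. The \emph{geodesic} from
$0$ to $\phi$ is the largest subgeodesic with $\phi_0\le0$ and $\phi_1\le\phi$.
It is the unique subgeodesic with $\phi_0=0$, $\phi_1=\phi$ and
$\omega_\Phi^{m}=0$, and it satisfies $\E(\phi_t)=t\E(\phi)$. If $\phi$ is
smooth and $\omega_\phi>0$, it is of class $C^1$ on $[0,1]\times\pr$
(\cite{chen}; see \cite{berndtsson} and \cite[Section 2.2]{darvas}).

Maximality gives $|\phi_t-\psi_t|\le t\|\phi-\psi\|_\infty$ for two such
geodesics. So, by approximation, the initial velocity
\[ h(\phi)=\lim_{t\to0}\phi_t/t \]
exists as a uniform limit for every potential. The map $h$ is $1$-Lipschitz for
the supremum norm, $h(\phi+c)=h(\phi)+c$, and $h(\phi)\le\phi$. Letting $t\to0$
in formula \eqref{E} for $\E(\phi_t)/t$, we get $\int h(\phi)\,d\sigma=\E(\phi)$.

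\smallskip\noindent\textbf{(F4)} The path length
$\iint|\dot\phi_t|\,\omega_{\phi_t}^n\,dt$ induces a metric $d_1$ on potentials,
and \cite[Theorems 1--3]{darvas}
\[ d_1(0,\phi)=\int|h(\phi)|\,d\sigma,\qquad
\int|\phi|\,d\sigma\le Cd_1(0,\phi). \]

The group $\mathrm{SL}_m(\C)$ acts by
$(A\phi)(\xi)=\phi(A^\top\xi)+\log|A^\top\xi|$. This action preserves path
lengths, hence $d_1$. It also preserves $\E$, because $\E(A\phi)-\E(\phi)$ is
independent of $\phi$ by \eqref{E} and so defines a homomorphism to $\R$. If $S$
is Hermitian of trace zero, then $\log|e^{tS}\xi|$ is a geodesic, since its form
$\omega_\Phi$ is the pullback of $\omega$ by $(\tau,\xi)\mapsto e^{\tau S}\xi$.
Its initial velocity is $\xi^*S\xi$.

\subsection{The iteration on potentials}
Let $T\phi(y)$ be $n$ times the Monge--Amp\`ere energy of the restriction of
$\phi$ to the hyperplane $y^\circ$. Thus $T0=0$ and
\begin{equation}\label{T}
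T\phi(y)-T\psi(y)=\sum_{j=0}^{n-1}\int_{y^\circ}(\phi-\psi)\,
\omega_\phi^j\wedge\omega_\psi^{n-1-j}.
\end{equation}
The next lemma is the key step. In the coordinate $h$, the nonlinear map $T$
dominates its linearization, and the total gap is known exactly.

\begin{lemma}\label{key}
The map $T$ preserves potentials and subgeodesics. For every potential $\phi$,
\[ h(T\phi)-n\Rad h(\phi)\ge0,\qquad
\int\bigl(h(T\phi)-n\Rad h(\phi)\bigr)d\sigma=\E(T\phi)-n\E(\phi). \]
\end{lemma}
\begin{proof}
The first assertion is the usual curvature computation for Chow norms (see
\cite{zhang}). Let $p$ be the projection of
$\{(\tau,y,\xi)\mid y\cdot\xi=0\}$ onto $(\tau,y)$. For smooth $\Phi$,
integration along its fibres gives
$T\Phi=p_*(\Phi\sum_j\omega_\Phi^j\wedge\omega^{n-1-j})$, so
$dd^cT\Phi=p_*(\omega_\Phi^n-\omega^n)$. The form $p_*\omega^n$ is the uniform
average of the currents of integration on hyperplanes, which is $\omega$. Hence
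$\omega+dd^cT\Phi=p_*\omega_\Phi^n\ge0$. A continuous $\Phi$ is approximated
locally uniformly by convolution in $\tau$ and over the unitary group, and
$\|T\phi-T\psi\|_\infty\le n\|\phi-\psi\|_\infty$ allows us to pass to the limit.

If $\phi_t$ is the geodesic from $0$ to $\phi$, then $T\phi_t$ is a subgeodesic
from $0$ to $T\phi$. It lies below the geodesic with the same ends. By \eqref{T}
and (F1),
\[ h(T\phi)\ge\lim_{t\to0}T\phi_t/t=n\Rad h(\phi). \]
The last formula holds because $\Rad$ preserves integrals.
\end{proof}

To a law $\mu$ we attach the function
\[ \phi_\mu(\xi)=c_0+\int\log|x\cdot\xi|\,d\mu(x),\qquad
c_0=-\int\log|x\cdot\xi|\,d\sigma(x). \]
Then $\phi_\mu\le c_0$, $\int\phi_\mu\,d\sigma=0$, and $\phi_{A\mu}-A\phi_\mu$ is
constant. By the Poincar\'e--Lelong formula, $\omega_\mu=\omega+dd^c\phi_\mu$ is
the $\mu$-average of the currents of integration on the hyperplanes $x^\circ$.
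The map $\mu\mapsto\phi_\mu$ is continuous from the weak topology to $L^2$. It
is injective, since $\omega_\mu\wedge\omega^{n-1}=\Rad\mu$ and no $r_l$
vanishes. Call $\mu$ \emph{regular} if $\phi_\mu$ is finite and continuous.
Regular laws are proper.

\begin{lemma}\label{dict}
For regular laws,
$\omega_{\mu_1}\wedge\cdots\wedge\omega_{\mu_n}=\Pi(\mu_1,\ldots,\mu_n)$, and the
product of the first $n-1$ factors on $y^\circ$ is the law of
$[x_1,\ldots,x_{n-1},y]$. If $\mu$ is regular, so is $\Pi\mu$, and
\begin{gather}
\label{d1} m\E(\phi_\mu)=v(\mu),\qquad T\phi_\mu=\phi_{\Pi\mu}+v_n(\mu),\\
\label{d2} \delta(\mu)=\E(T\phi_\mu)-n\E(\phi_\mu)\ge0,\qquad
\delta(\mu)-\delta(\Pi\mu)=B(\phi_\mu,\phi_{\Pi^2\mu})\ge0 .
\end{gather}
\end{lemma}
\begin{proof}
On a projective subspace $M$, the current $\omega_\mu$ is the average of the
currents of integration on $M\cap x^\circ$. Iterating this and using Fubini's
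theorem proves the first sentence.

In $\Ex\log|\det(x_1,\ldots,x_m)|$, change the law of one variable from $\sigma$
to $\mu$. The expectation changes by the mean of $\phi_\mu$ at the cross product
of the other variables. Doing this for all $m$ variables in turn gives the sum
in \eqref{E}. Doing it for $n$ variables, with the last one fixed at $y$, gives
the sum in \eqref{T}. This proves \eqref{d1}, and $\Pi\mu$ is regular by
Lemma~\ref{key}. The first half of \eqref{d2} follows from \eqref{d1} and
Lemma~\ref{key}. For the second half, put $\nu=\Pi\mu$ and insert
\[ \int\phi_\mu\,d\nu=v(\mu)-v_n(\mu),\qquad
\int\phi_{\Pi\nu}\,d\nu=\int\phi_\nu\,d\Pi\nu=v(\nu)-v_n(\nu) \]
in the definition of $B$.
\end{proof}

Let $\mu^\eps$ be the law of the line spanned by $x+\eps z$, where $x$ has law
$\mu$ and $z$ is an independent standard complex normal vector. It has a smooth
positive density, so $\phi_{\mu^\eps}$ is smooth and $\omega_{\mu^\eps}>0$. As
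$\eps\to0$, $\mu^\eps\to\mu$ weakly, and in norm if $\mu$ is absolutely
continuous.

\begin{lemma}\label{approx}
If $\mu$ has finite energy, so have all $\Pi^j\mu$, and
$v_p(\Pi^j\mu^\eps)\to v_p(\Pi^j\mu)$ for all $p$ and $j$.
\end{lemma}
\begin{proof}
Let $Q$ be a complex polynomial map of finitely many vectors. The function
$\log|Q(x_1+\eps z_1,x_2+\eps z_2,\ldots)|$ is subharmonic in $\eps\in\C$, and
the law of $(z_i)$ is invariant under multiplication by $e^{i\alpha}$. So its
expectation decreases to $\Ex\log|Q(x_1,x_2,\ldots)|$ as $\eps\downarrow0$. In
particular $\delta(\mu)=\lim\delta(\mu^\eps)\ge0$, whence $v(\Pi\mu)>-\infty$. By
induction all iterates have finite energy. Up to a constant, each
$v_p(\Pi^j\mu)$ is then a linear combination of finite expectations of the above
type.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{energy}]
Let $\mu$ have finite energy and put $b=\delta(\mu)-\delta(\Pi\mu)$. Applying
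\eqref{d2} and (F2) to $\mu^\eps$ and using Lemma~\ref{approx}, we get
$0\le\delta(\Pi\mu)\le\delta(\mu)$ and
\begin{equation}\label{L2}
\|\phi_\mu-\phi_{\Pi^2\mu}\|_{L^2}^2\le Cb^a(b+|v(\mu)|)^{1-a},\qquad
\|\phi_\mu\|_{L^2}^2\le-Cv(\mu).
\end{equation}

By Lemma~\ref{approx} and the semicontinuity of $\Delta$, it suffices to prove
\eqref{bound} for regular $\mu$. For regular laws, put
\[ \bar\phi_\mu=\phi_\mu-\E(\phi_\mu),\qquad h_\mu=h(\bar\phi_\mu),\qquad
D(\mu,\nu)=d_1(\bar\phi_\mu,\bar\phi_\nu). \]
Then $\bar\phi_{A\mu}=A\bar\phi_\mu$, so $D$ is an invariant metric. The
function $h_\mu$ has mean zero and is at most $\bar\phi_\mu\le c_0+|v(\mu)|$,
while $\bar\phi_\mu$ has mean $|v(\mu)|/m$. Hence (F4) gives
\begin{equation}\label{compare}
|v(\mu)|/C\le D(\sigma,\mu)=\|h_\mu\|\le2(c_0+|v(\mu)|).
\end{equation}
Write $\delta=\delta(\mu)$ and $\mu_k=\Pi^{2k}\mu$. By Lemmas~\ref{key} and
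\ref{dict}, $h_{\Pi\mu}-n\Rad h_\mu+\delta$ is nonnegative with mean $\delta$.
So $\|h_{\Pi\mu}-n\Rad h_\mu\|\le2\delta$. As $\delta$ does not increase along
the iteration, $\|h_{\mu_{k+1}}-\Lin h_{\mu_k}\|\le2m\delta$ for all $k$. Now
\eqref{gap} yields
\begin{equation}\label{duhamel}
\|h_{\mu_k}\|\le C(\|h_\mu\|+k\delta),\qquad
\|h_{\mu_k}-P_1h_{\mu_k}\|\le C(\theta^k\|h_\mu\|+\delta).
\end{equation}

We next remove the component in $\Ha_1$. Fix $k$. For $S$ Hermitian of trace
zero and $A^\top=e^S$, the Lipschitz property of $h$ gives
$\|h_{A\mu_k}-\xi^*S\xi\|_\infty\le\|\bar\phi_{\mu_k}\|_\infty$. So the
continuous map $S\mapsto P_1h_{A\mu_k}$ stays at bounded distance from a linear
isomorphism onto $\Ha_1$. By Brouwer's theorem it has a zero. For the
corresponding $A$, the second inequality of \eqref{duhamel}, applied to $A\mu$,
gives
\[ D(\sigma,A\mu_k)\le C\theta^kD(\sigma,A\mu)+C\delta
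\le C\theta^k\bigl(D(\sigma,A\mu_k)+D(\mu_k,\mu)\bigr)+C\delta . \]
The first one gives $D(\mu_k,\mu)\le C(\|h_\mu\|+k\delta)$. For $k\ge k_0$ we can
absorb the term $D(\sigma,A\mu_k)$ on the right. Since $k\theta^k$ is bounded,
$D(\sigma,A\mu_k)\le C\theta^k\|h_\mu\|+C\delta$. Together with \eqref{compare}
and $\Delta(\mu_k)\le|v(A\mu_k)|$, this proves \eqref{bound}.

Finally, let $\mu$ have finite energy and $\delta(\mu)=0$. Then $b=0$, so $\mu$
is stable by \eqref{L2}. Letting $k\to\infty$ in \eqref{bound} gives
$\Delta(\mu)\le0$, and \eqref{L2} gives $\mu^\sharp=\sigma$. The converse follows
from the invariance of $\delta$.
\end{proof}

\subsection{Stable laws}
\begin{corollary}\label{limits}
If $\mu$ has finite energy, every weak limit point of $(\Pi^{2k}\mu)^\sharp$ is
a stable law of finite energy with GE equal to $I$.
\end{corollary}
\begin{proof}
Put $\nu_k=(\Pi^{2k}\mu)^\sharp$. The numbers $v(\nu_k)$ are bounded by
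\eqref{bound}, so limit points have finite energy and are proper. The monotone
sequence $\delta(\Pi^j\mu)$ converges, so $\delta(\nu_k)-\delta(\Pi\nu_k)\to0$.
By \eqref{L2}, $\phi_{\nu_k}-\phi_{\Pi^2\nu_k}\to0$ in $L^2$. We conclude by the
continuity of $\Pi$ and of the GE.
\end{proof}

\begin{proposition}\label{rigid}
An absolutely continuous stable law of finite energy is a Grassmannian
distribution.
\end{proposition}
\begin{proof}
First let $\mu$ be any law with a smooth positive density. Let $\phi_t$ be the
geodesic from $0$ to $\phi=\phi_\mu$, and $u=\dot\phi_1$ its final velocity.
Convexity gives $u\ge\phi$, and comparison with the subgeodesic $\phi-(1-t)c_0$
gives $u\le c_0$. Thus
\begin{equation}\label{velocity}
0\le c_0-u(\xi)\le\int\log\frac1{|x\cdot\xi|}\,d\mu(x).
\end{equation}
By Lemma~\ref{key} and (F3), $G(t)=\E(T\phi_t)-n\E(\phi_t)$ is convex, with
$G(0)=0$ and $G(1)=\delta(\mu)$. By \eqref{T},
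\[ \frac{T\phi(y)-T\phi_t(y)}{1-t}\longrightarrow
n\int_{y^\circ}u\,\omega_\mu^{n-1}\qquad(t\to1). \]
The convergence is uniform in $y$, as one sees from (F1) by moving $y^\circ$ to
a fixed hyperplane within the compact unitary group. Since
$\omega_{T\phi}^n=\Pi^2\mu$, formula \eqref{E} and Lemma~\ref{dict} give
\[ \delta(\mu)\le G'(1^-)=n\int(c_0-u)\,d(\nu-\nu'),\qquad
\nu=\Pi\mu,\quad\nu'=\Pi(\mu,\ldots,\mu,\Pi^2\mu). \]
Let $Y=-\log|\det(x_1,\ldots,x_m)|\ge0$, with $x_i$ independent of law $\mu$.
Truncate $c_0-u$ at a level $R>0$. By \eqref{velocity} and Jensen's inequality,
$\int(c_0-u-R)^+d\nu\le\Ex(Y-R)^+$. Therefore
\begin{equation}\label{slope}
\delta(\mu)\le nR\,\|\Pi^2\mu-\mu\|+n\,\Ex(Y-R)^+ .
\end{equation}

Now let $\mu$ be absolutely continuous with finite energy, and apply
\eqref{slope} to $\mu^\eps$. Each term converges as $\eps\to0$, by
Lemma~\ref{approx}, the norm convergence of $\mu^\eps$, and the identity
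$(Y-R)^+=Y-\min(Y,R)$. So \eqref{slope} holds for $\mu$. If $\mu$ is stable, we
let $R\to\infty$ and get $\delta(\mu)=0$. Theorem~\ref{energy} applies.
\end{proof}

\section{The random walk bound}
In view of Example~\ref{realform}, we must still show that non-singular laws
cannot drift to a singular stable law. We do so by following the part of a law
that is spread uniformly over projective lines.

\subsection{Random perspectivities}
For a line $L\in\Gr(m,2)$ with orthonormal basis $e,e'$, put
$J_Lx=(x\cdot e)e'-(x\cdot e')e$. Projectively, $J_L$ sends $x$ to
$x^\circ\cap L$. Call $L$ and $L'$ \emph{transversal} if the pairing between
them is nondegenerate. In that case \emph{the perspectivities $J_{L'}:L\to L'$
and $J_L:L'\to L$ are inverse to each other.}

For a proper law $\nu$, let $\Lambda(\nu)$ be the law of
$L=y_2^\circ\cap\cdots\cap y_n^\circ$, where the $y_i$ are independent with law
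$\nu$. This line is almost surely transversal to any given line, and
$[x,y_2,\ldots,y_n]$ is proportional to $J_Lx$.

The law $\Pi^j\nu$ is that of the root of an $n$-ary tree of cross products,
whose $n^j$ leaves are independent with law $\nu$. As a function of any one leaf
$x$, the root is
\begin{equation}\label{chain}
J_{L_j}\cdots J_{L_1}x,
\end{equation}
where the lines $L_i$ are determined by the other leaves and are independent
with laws $\Lambda(\Pi^{i-1}\nu)$. Let $\kappa$ denote the ratio of the largest
to the smallest singular value of a linear map, and put
\[ a_j(\nu)=\min_{L_0\in\Gr(m,2)}
\Ex\,\kappa\bigl(J_{L_j}\cdots J_{L_1}|_{L_0}\bigr)^{-2}. \]
The integrand is bounded, and continuous where consecutive lines are
transversal. So the expectation is jointly continuous in $(\nu,L_0)$, and $a_j$
is weakly continuous on proper laws.

\begin{proposition}\label{walk}
If $\nu$ is stable and has finite energy, then $n^{2j}a_{2j}(\nu)\to\infty$.
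\end{proposition}
\begin{proof}
Constants in this proof may depend on $\nu$. Let $X$ be the disjoint union of
two copies $X_0,X_1$ of $\Gr(m,2)$, carrying the measures
$\Lambda_0=\Lambda(\nu)$ and $\Lambda_1=\Lambda(\Pi\nu)$. Identify each $L$
isometrically with $\C^2$, in a measurable way. Then $J_{L'}|_L$ becomes an
element $\gamma(L',L)=\gamma(L,L')^{-1}$ of the unimodular group
$\Gamma=\mathrm{PGL}_2(\C)$. With Haar measure on $\Gamma$,
\[ \Q W(L,g)=\int_{X_{1-i}}W(L',\gamma(L',L)g)\,d\Lambda_{1-i}(L')
\qquad(L\in X_i) \]
is a self-adjoint contraction of $L^2(X\times\Gamma)$. Steps 1--3 show that its
operator norm exceeds $1/n$.

Let $s(y,y')=|y\wedge y'|^2/(|y|^2|y'|^2)$, whose square root is a metric on
projective space. With $x,x'$ independent of law $\nu$, put
\[ V(L,g)=\Ex\,s(g^{-1}J_Lx,\,g^{-1}J_Lx')\quad(L\in X_0),\qquad
V=0\text{ on }X_1\times\Gamma . \]

\emph{Step 1: $V$ is square integrable.} In Cartan coordinates for $g^{-1}$, the
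most contracted direction $p$ is uniform, and $\kappa=\kappa(g)\ge1$ has measure
at most $C\kappa\,d\kappa$. The value of $s$ between $g^{-1}y$ and the image of
the most expanded direction is at most $u(y)=(1+\kappa^2s(y,p))^{-1}$. Writing
$y=J_Lx$ and $y'=J_Lx'$, we get $V\le4\,\Ex u(y)$, hence
$V^2\le16\,\Ex\,u(y)u(y')$.

Put $s_0=s(y,y')$. The variable $s(y,p)$ is uniform on $[0,1]$, and one of
$s(y,p)$, $s(y',p)$ is at least $s_0/4$. Thus
\[ \int u(y)u(y')\,dp\le\min\Bigl\{\frac1{\kappa^2},\
\frac{8\log(1+\kappa^2)}{s_0\kappa^4}\Bigr\}. \]
Using the first bound for $\kappa\le1/s_0$ and the second one beyond, we find
\[ \int_\Gamma V(L,g)^2dg\le C\,\Ex\bigl(1+\log(1/s_0)\bigr). \]
If $L=y_2^\circ\cap\cdots\cap y_n^\circ$, then
$s_0\ge|J_Lx\wedge J_Lx'|^2\ge|\det(x,x',y_2,\ldots,y_n)|^2$. So the right side
is $\Lambda_0$-integrable, because $\nu$ has finite energy.

\emph{Step 2: a lower bound.} Let $F$ be the root of the tree of depth $j+1$,
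$\tilde F$ an independent copy, and $F'$ the root after resampling one leaf. The
Efron--Stein inequality \cite{steele} bounds a variance by half the sum of the
mean squared changes caused by resampling each variable. Applied to the entries
of the projector $FF^*$, it gives
\[ \Ex\,s(F,\tilde F)\le n^{j+1}\,\Ex\,s(F,F'). \]
By stability, the left side takes at most two values as $j$ varies, and they are
positive. Let $K_0=\{g\mid\kappa(g)\le2\}$, let $\chi$ be the indicator of
$X\times K_0$, and put $g_j=\gamma(L_{j+1},L_j)\cdots\gamma(L_2,L_1)$. Since
$s(gy,gy')\ge\kappa(g)^{-2}s(y,y')$, formula \eqref{chain} gives
\begin{equation}\label{lower}
\langle V,\Q^j\chi\rangle=\Ex\int_{K_0}V(L_1,g_j^{-1}g)\,dg
\ge\frac{\operatorname{vol}K_0}4\,\Ex\,s(F,F')\ge\frac1{Cn^j}.
\end{equation}

\emph{Step 3: strictness.} Suppose the norm of $\Q$ is at most $1/n$. By
\eqref{lower} and the spectral theorem, $n\Q$ has an eigenvalue $\pm1$. The
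absolute value $W$ of an eigenfunction maximizes the Rayleigh quotient, so
$W=n\Q W$. Fix a positive probability density $f$ on $\Gamma$, and set
\[ \tilde W(L,g)=\Bigl(\int W(L,gg')^2f(g')\,dg'\Bigr)^{1/2}. \]
The functions $\tilde W$ and $W$ have the same $L^2$ norm. As $\Q$ commutes with
right translations, the Cauchy--Schwarz inequality in $g'$ gives
$\langle\tilde W,\Q\tilde W\rangle\ge\langle W,\Q W\rangle$. Equality must hold.
Hence $W(L,\cdot)$ and $W(L',\gamma(L',L)\,\cdot)$ are linearly dependent for
almost all $L,L'$ in opposite copies.

Let $b(L)$ be the norm of $W(L,\cdot)$ in $L^2(\Gamma)$. Taking the scalar
product of $W(L,\cdot)$ with the equation $W=n\Q W$, we obtain
$b(L)=n\int b\,d\Lambda_{1-i}$ for almost all $L\in X_i$ with $b(L)>0$. The same
holds when $b(L)=0$, because $W\ge0$. So $b$ is a constant $b_i$ on $X_i$, with
$b_0=nb_1=n^2b_0$. As $n\ge2$, this forces $W=0$, a contradiction.

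\emph{Step 4: return probabilities.} The operator $\Q$ exchanges the two copies,
and its two blocks are adjoint. So there is a bounded unit vector $W$, supported
in $X_1\times K$ with $K$ compact, such that $\rho=\|\Q W\|_{L^2}>1/n$. By
Jensen's inequality for the spectral measure,
\[ \rho^{2j}\le\langle W,\Q^{2j}W\rangle\le
C\Pr\bigl(\gamma(L_{2j+2},L_{2j+1})\cdots\gamma(L_3,L_2)\in KK^{-1}\bigr). \]
The mean over $L_1$ of $\kappa(J_{L_2}J_{L_1}|_{L_0})^{-2}$ is a positive
continuous function of $(L_0,L_2)$, hence bounded below. Since $\kappa$ is
submultiplicative, $a_{2j+2}(\nu)\ge\rho^{2j}/C$.
\end{proof}

\subsection{Mixtures of lines}
A \emph{line mixture} is a measure $\int\sigma_L\,d\lambda(L)$, where $\lambda$
is a finite positive measure on $\Gr(m,2)$. Let $w(\nu)$ be the largest mass of
a line mixture dominated by $\nu$. The maximum is attained by compactness.

\begin{lemma}\label{weight}
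Let $\nu$ be proper.
\begin{enumerate}
\item $w(A\nu)\ge\kappa(A)^{-2}w(\nu)$.
\item $w(\Pi^j\nu)\ge Nt\,(a_j(\nu)-Nt)$, where $N=n^j$ and $0\le t\le w(\nu)$.
\item If $\nu$ is not singular, then $w(\Pi^{2k}\nu)>0$ for all $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a linear isomorphism $g:L\to L'$, the density formula of Section 2 in
dimension two gives $g\sigma_L\ge\kappa(g)^{-2}\sigma_{L'}$. This proves (1).

For (2), write $\nu=\alpha+\beta$, where $\alpha$ is a line mixture of mass $t$
and $\beta\ge0$. In the expansion of $\nu^{\otimes N}$, keep the $N$ terms with
exactly one factor $\alpha$. The positive measure
$\nu^{\otimes(N-1)}-\beta^{\otimes(N-1)}$ has mass at most $Nt$. So, by
\eqref{chain}, the image of each kept term dominates a line mixture of mass at
least $t(a_j(\nu)-Nt)$.

For (3), take $0\le f\le1$ with $\nu\ge f\sigma$ and $\int f\,d\sigma=4c>0$. By
the complex Blaschke--Petkantschin formula, $\Pi(f\sigma)$ has density
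\[ f_1(\xi)=\mathrm{const}\int|x_1\wedge\cdots\wedge x_n|^2\,
\prod_{i=1}^n f(x_i)\,d\sigma_{\xi^\circ}(x_i). \]
The weight is positive almost everywhere. Hence $f_1\ge q(\Rad f)$ for a
nondecreasing function $q:[0,1]\to[0,1]$ which is positive on $(0,1]$ and
independent of $f$.

The value $\Rad^2f(y)$ is the mean of $f(x)$, for $x$ uniform in a uniform
hyperplane through $y$. Here $|y^*x|^2$ has the law $\mathrm{Beta}(1,n-1)$,
whereas under $\sigma$ it has the law $\mathrm{Beta}(1,n)$. So $\Rad^2$ has the
kernel $\frac{n-1}n(1-|y^*x|^2)^{-1}\ge\frac12$, and $\Rad^2f\ge2c$ everywhere.
Consequently $\Rad f\ge c$ on a subset of measure at least $c$ of every
hyperplane, and $\Rad\min(f_1,1)\ge cq(c)$. Repeating the first step gives
$\Pi^2\nu\ge q(cq(c))\,\sigma$. All later iterates then dominate a positive
multiple of $\sigma$, which is a line mixture.
\end{proof}

\begin{lemma}\label{strong}
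Let proper laws $\nu_i$ converge weakly to a proper stable law $\nu$, with
$w(\nu_i)\ge t>0$. Then $\nu$ is absolutely continuous and, along a subsequence,
\[ \lim_{j\to\infty}\limsup_{i\to\infty}\|\Pi^{2j}\nu_i-\nu\|=0 . \]
\end{lemma}
\begin{proof}
We may assume $t<1$. Write $\nu_i=t\int\sigma_L\,d\lambda_i+(1-t)\beta_i$ with
probability measures $\lambda_i,\beta_i$, and pass to a subsequence along which
both converge. Then $\nu$ has a decomposition of the same form.

In the tree of depth $2j$, mark each leaf independently with probability $t$. At
a marked leaf, draw a line from $\lambda_i$ and then a uniform point on it. At
the other leaves, draw a point from $\beta_i$. Outside an event of probability
at most $\eps_j=n(1-t)^{n^{2j-1}}$, each of the $n$ subtrees below the root has a
marked leaf. Fix such a pattern of marks and select the first marked leaf of
each subtree. Condition on all the data except the positions of the selected
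points on their lines.

Consider the limiting law of these data. The law of each leaf is at most a
constant times $\nu$. So, by \eqref{chain}, the root is almost surely of the
form $[z_1,\ldots,z_n]$, where the $z_l$ are independent and have angular
Gaussian laws on lines $M_l$. These lines are independent, with laws absolutely
continuous with respect to $\Lambda(\nu)$.

Fix $\xi_0\in\pr$. For every $\xi_1\ne\xi_0$ we have
$(J_{M_l}\xi_0)\cdot\xi_1\ne0$ almost surely, by transversality. Hence the points
$J_{M_l}\xi_0$ almost surely span $\xi_0^\circ$. When they do, the cross product
is a birational map from $M_1\times\cdots\times M_n$ to $\pr$, with inverse
$\xi\mapsto(J_{M_l}\xi)_l$. The root then has a conditional density. Along any
sequence of data converging to such a configuration, the densities converge
almost everywhere by the change of variables formula, hence in $L^1$ by
Scheff\'e's lemma.

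Thus the conditional law of the root is absolutely continuous and
norm-continuous on an open set of data which has full limiting measure. By the
Skorokhod representation and dominated convergence, its average converges in norm
as $i\to\infty$. We sum over the patterns and recall that $\Pi^{2j}\nu=\nu$. It
follows that the singular part of $\nu$ has mass at most $\eps_j$, and that
$\limsup_i\|\Pi^{2j}\nu_i-\nu\|\le2\eps_j$. Finally, $\eps_j\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\nu_k=(\Pi^{2k}\mu)^\sharp$, and let $\Omega$ be the compact set of its weak
limit points. By Corollary~\ref{limits}, Proposition~\ref{walk} and continuity,
each point of $\Omega$ has a neighbourhood and an integer $j\ge1$ such that
\[ n^{2j}a_{2j}(\nu)>5,\qquad
\kappa\bigl(\sig(\Pi^{2j}\nu)^{-1/2}\bigr)^2<2 \]
for all proper $\nu$ in that neighbourhood. Finitely many of these
neighbourhoods cover $\Omega$, and their union contains $\nu_k$ for all large
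$k$. Let $j_0$ be the largest of their integers, and put $t_0=n^{-4j_0}$.

The law $\nu_{k+j}$ is a unitary image of $(\Pi^{2j}\nu_k)^\sharp$. So, by parts
(1) and (2) of Lemma~\ref{weight}, for each large $k$ there is $1\le j\le j_0$
with
\[ w(\nu_{k+j})\ge\tfrac12(5t-n^{4j}t^2)\ge2t,\qquad
t=\min\{w(\nu_k),t_0\}. \]
By part (3), $w(\nu_k)>0$ for all $k\ge1$. Hence $w(\nu_k)\ge t_0$ for
infinitely many $k$.

Take a limit point $\nu$ along these indices. It is absolutely continuous by
Lemma~\ref{strong}, hence Grassmannian by Proposition~\ref{rigid}. Its GE is
$I$, so $\nu=\sigma$. By Lemma~\ref{strong} again,
$\|\Pi^{2j}\nu_k-\sigma\|\le\eps_0$ for some $j$ and $k$. Theorem~\ref{local} and
equivariance now give the convergence, its rate, and the optimality of the rate.
\end{proof}

\section{The real case}
A real law of finite energy is also a complex law of finite energy, and its
complex GE is real by uniqueness. So \eqref{bound} and Corollary~\ref{limits}
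apply to it: \emph{the standardized real iterates have bounded energy and
accumulate only at stable laws.} By Theorem~\ref{local}, the real Grassmannian
distributions attract all proper laws that are close to them in total variation,
at the optimal rate $(3/(m+1))^{2k}$.

We have not proved the real analogue of Theorem~\ref{main}. The proof of
Proposition~\ref{rigid} does not carry over: inequality \eqref{slope} fails for
the stable law $\sigma_\R$, which has $\delta(\sigma_\R)>0$ by
Theorem~\ref{energy}. We do not know whether there is an absolutely continuous
stable real law which is not Grassmannian.

\end{document}
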